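# SAT with Conflict Graphs of Bounded Tree-Independence Number is in P

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two clauses conflict when they contain opposite literals. We prove that SAT and Max-SAT are solvable in polynomial time when the graph of conflicts has bounded tree-independence number. This covers non-interlaced formulas, formulas of bounded conflict treewidth, and all formulas with a chordal conflict graph. Under the Exponential Time Hypothesis, the condition is also necessary for polynomial-time SAT on every hereditary class of conflict graphs that has finitely many forbidden induced subgraphs or bounded sim-width.

## 1. Introduction.

A *formula* is a list $F=[C_1,\dots,C_m]$ of nonempty clauses. Let $N$ be two plus its number of literal occurrences. The *conflict graph* $G(F)$ has one vertex for each clause of the list. Two clauses are adjacent when one contains a literal whose negation is in the other.

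Burckel [1] proved that SAT is in **P** for *non-interlaced* formulas, those with no two edges $C_iC_j$ and $C_{i'}C_{j'}$ such that $i<i'<j<j'$. Their conflict graphs are outerplanar, so they have treewidth at most 2. More generally, choosing compatible literals, one in each clause, is a constraint problem on $G(F)$. Freuder's algorithm [2] therefore applies whenever $G(F)$ has bounded treewidth.

At the dense end, Iwama [3] solved *hitting* formulas, whose conflict graph is complete, by counting. Ganian and Szeider [4] showed that SAT is W[1]-hard parameterized by the treewidth of $G(F)$. They also gave fixed-parameter algorithms for two other parameters. One is the *consensus treewidth*, the treewidth of the complement of $G(F)$. The other is the *h-modularity*, which requires a partition into hitting formulas whose interaction graph has small treewidth.

We give one polynomial time algorithm for a larger class, which contains all of these when their parameters are bounded. Like [1] and [3], it uses inclusion–exclusion. The main new step is a polynomial bound on the number of ways in which a minimal model can meet a bag of a tree decomposition.

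## 2. Formulas of Bounded Tree-Independence Number.

A *tree decomposition* of a graph is a tree $\mathcal T$ with a *bag* $B_t$ of vertices at each node $t$. The nodes whose bags contain a given vertex must form a nonempty subtree, and the two ends of each edge must share a bag. We write $\alpha(B)$ for the largest size of an independent subset of $B$.

**Definition** ([5], [6]). *The tree-independence number $\tau(G)$ is the minimum of $\max_t\alpha(B_t)$ over the tree decompositions of $G$. We put $\tau(F)=\tau(G(F))$.*

This number cannot increase when vertices are deleted, and it equals 1 for chordal graphs. If the treewidth of $G(F)$, the consensus treewidth or the h-modularity is at most $w$, then $\tau(F)\le w+1$. For the second use a single bag, and for the third replace each part by its clauses. In particular, $\tau(F)\le3$ for non-interlaced formulas.

For example, $[(1,2),(1,-2),(-1,2),(-1,-2)]$ is interlaced in every order and has $\tau=1$. More generally, join any hitting formula with $p$ clauses to any $q$ positive clauses on the same variables. The conflict graph is a split graph, so $\tau=1$. Yet its treewidth is at least $p-1$, and the consensus treewidth is at least $q-1$.

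**Theorem 1.** *For every fixed $k\ge1$, SAT restricted to formulas with $\tau(F)\le k$ is in **P**. More precisely, given $F$ and $k$, a deterministic algorithm running in time $2^{O(k^2)}N^{O(k)}$ either correctly reports that $\tau(F)>k$, or computes the minimum number of clauses falsified by an assignment.*

For a class $\mathcal G$ of graphs, let SAT$(\mathcal G)$ be SAT restricted to formulas with $G(F)\in\mathcal G$. The class is *hereditary* if it is closed under induced subgraphs. We write ETH for the Exponential Time Hypothesis.

**Theorem 2.** *Assume ETH. Let $\mathcal G$ be a hereditary class that is defined by finitely many forbidden induced subgraphs, or has bounded sim-width. Then SAT$(\mathcal G)$ is solvable in polynomial time if and only if $\tau$ is bounded on $\mathcal G$.*

Sim-width is used only through a result quoted in Section 5. It is bounded on every class of bounded clique-width or mim-width.

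Section 3 builds a short list of partial assignments for one bag. Section 4 combines these lists and proves Theorem 1. Section 5 derives Theorem 2 from Theorem 1 and three recent preprints.

## 3. Critical Sets.

We identify an assignment with its set $A$ of true variables. Let $C^+$ and $C^-$ be the sets of variables occurring positively and negatively in a clause $C$. Then $A$ falsifies $C$ exactly when $C^-\subseteq A$ and $C^+\cap A=\emptyset$. The clauses falsified by one assignment are independent in $G(F)$.

In this section, $X$ is a set of variables of $F$, and $B$ is a set of clauses of $F$ with $\alpha(B)\le k$. Thus $B$ has at most $(m+1)^k\le N^k$ independent subsets.

**Definition.** *A set $S\subseteq X$ is critical for $(B,X)$ if there are an assignment $A$ and a set $B'\subseteq B$ such that:*

- *$A\cap X=S$, and $A$ satisfies $B'$;*
- *for every nonempty $U\subseteq S$, the assignment $A\setminus U$ falsifies a clause of $B'$.*

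**Proposition 3.** *In time $N^{O(k)}$ one can compute a family $\mathcal S(B,X)$ of at most $N^{5k}$ subsets of $X$ that contains every critical set.*

The proof uses three lemmas. The first determines a critical set up to logarithmically many elements. For $I\subseteq B$, put
$$R_I=X\cap\bigcup_{C\in I}C^-.$$

**Lemma 4.** *If $S$ is critical, there is an independent $I\subseteq B$ with $R_I\subseteq S$ and $|S\setminus R_I|\le k\log_2N$.*

**Proof.** Take $A$ and $B'$ from the definition. Encode $U\subseteq S$ by its indicator vector $(y_x)_{x\in S}$. Since $A\setminus U$ satisfies $B'$ exactly when $U=\emptyset$, inclusion–exclusion gives
$$\prod_{x\in S}(1-y_x)=\sum_{I\subseteq B'}(-1)^{|I|}\;\mathbf 1[A\setminus U\text{ falsifies every clause of }I].$$
Keep only the sets $I$ whose term is nonzero for some $U$. They are independent, so there are at most $N^k$ of them.

For such an $I$ we have $R_I\subseteq S$. The set $Z_I=S\cap\bigcup_{C\in I}C^+$ is disjoint from $R_I$. All literals of $I$ on variables outside $S$ are false, whatever $U$ is. Hence
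$$\prod_{x\in S}(1-y_x)=\sum_I(-1)^{|I|}\prod_{x\in Z_I}y_x\prod_{x\in R_I}(1-y_x).$$
Both sides are multilinear and agree on $\{0,1\}^S$, so they are the same polynomial. The left side has $2^{|S|}$ monomials, and the term of $I$ has $2^{|R_I|}$. Therefore $2^{|S|}\le N^k\max_I2^{|R_I|}$. ∎

The second lemma finds a clause that reveals a fixed fraction of a critical set, for any weights. For $C\in B$ and $x\in C^+\cap X$, put
$$Q(C,x)=\{x\}\cup(C^-\cap X).$$
We write $w(S)=\sum_{x\in S}w_x$.

**Lemma 5.** *Let $S\ne\emptyset$ be critical, and let $w$ be nonnegative weights on $S$. Then some $Q(C,x)$ is contained in $S$ and has weight at least $w(S)/(2k)$.*

**Proof.** Take $A$ and $B'$ from the definition. For $x\in S$, choose a clause $D_x\in B'$ falsified by $A\setminus\{x\}$. The only literal of $D_x$ that is true under $A$ is $x$. So the clauses $D_x$ are distinct, and $Q_x=Q(D_x,x)$ is contained in $S$.

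Let $H$ be the graph on $S$ that joins $x$ and $y$ when $D_x$ and $D_y$ conflict. Its independence number is at most $k$. If $xy$ is an edge, one of the two opposite literals is true under $A$, so it is $x$ in $D_x$ or $y$ in $D_y$. Hence $x\in Q_y$ or $y\in Q_x$.

For a graph of independence number at most $k$, the Motzkin–Straus inequality [7] states that
$$\sum_xw_x^2+2\sum_{xy\in E(H)}w_xw_y\ge \frac{w(S)^2}{k}.$$
Consequently
$$\sum_xw_x\,w(Q_x)\ \ge\ \sum_xw_x^2+\sum_{xy\in E(H)}w_xw_y\ \ge\ \frac{w(S)^2}{2k},$$
and some $x$ has $w(Q_x)\ge w(S)/(2k)$. ∎

The last step is the known bound $2\alpha$ on the fractional domination number of a digraph [8]. Conflicts between certificates were used in a related way to bound block sensitivity in [9].

The third lemma counts sets with this property. It is in the spirit of Shearer's entropy lemma and of Grohe and Marx's bound for fractional edge covers [10], from which we also take the idea of listing by prefixes. Here the cover may vary with the set being counted.

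Let $\mathcal Q$ be a family of subsets of $X$ with $\emptyset\in\mathcal Q$, and let $c\ge1$ be an integer. Call $T\subseteq X$ *$c$-covered* by $\mathcal Q$ if, for all nonnegative weights $w$, some $Q\in\mathcal Q$ satisfies $Q\subseteq T$ and $w(Q)\ge w(T)/c$.

**Lemma 6.** *If $|\mathcal Q|\le L$ and $\ell\ge0$, at most $e^\ell L^c$ sets of size at most $\ell$ are $c$-covered by $\mathcal Q$. They can be listed in time polynomial in $|X|$ and $e^\ell L^c$.*

**Proof.** Let $\mathcal F$ be the family of these sets. It contains $\emptyset$. Write $X=\{x_1,\dots,x_n\}$ and $Y_j=\{x_1,\dots,x_j\}$.

• **Counting.** Choose $T$ uniformly in $\mathcal F$. Let $p_j$ be the conditional probability that $x_j\in T$, given $T\cap Y_{j-1}$. Define weights $w_T$ by giving $x_j$ the weight $\ln(1/p_j)$ if $x_j\in T$, and $0$ otherwise. The chain rule gives, for every $T\in\mathcal F$,
$$\ln|\mathcal F|=w_T(T)+\sum_{j:\,x_j\notin T}\ln\frac1{1-p_j}.$$
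Since $(1-p)\ln\frac1{1-p}\le p$, the last sum has expectation at most $\sum_j\mathbb E\,p_j=\mathbb E|T|\le\ell$. Thus
$$\mathbb E\,w_T(T)\ge\ln|\mathcal F|-\ell.\tag{1}$$

For a fixed $Q\subseteq X$ we have
$$\mathbf 1[Q\subseteq T]\,e^{w_T(Q)}=\prod_{j:\,x_j\in Q}\frac{\mathbf 1[x_j\in T]}{p_j},$$
where $0/0$ is read as $0$. The factor of index $j$ depends only on $T\cap Y_j$. Its conditional expectation given $T\cap Y_{j-1}$ is at most 1. So the product has expectation at most 1.

Now sum over $Q\in\mathcal Q$. Apply the covering property of each $T$ with the weights $w_T$, then Jensen's inequality and (1):
$$L\ \ge\ \mathbb E\sum_{Q\in\mathcal Q,\ Q\subseteq T}e^{w_T(Q)}\ \ge\ \mathbb E\,e^{w_T(T)/c}\ \ge\ e^{(\ln|\mathcal F|-\ell)/c}.$$
Hence $|\mathcal F|\le e^\ell L^c$.

• **Listing.** Let $\mathcal Q_j=\{Q\cap Y_j:Q\in\mathcal Q\}$. Let $\mathcal F_j$ consist of the subsets of $Y_j$ of size at most $\ell$ that are $c$-covered by $\mathcal Q_j$. The counting bound applies to every $\mathcal F_j$.

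If $T\in\mathcal F_j$, then $T\cap Y_{j-1}\in\mathcal F_{j-1}$, as one sees by giving $x_j$ weight zero. Starting from $\mathcal F_0=\{\emptyset\}$, we therefore obtain $\mathcal F_j$ by testing $T$ and $T\cup\{x_j\}$ for each $T\in\mathcal F_{j-1}$.

Each test takes polynomial time. Indeed, a nonempty $T$ is $c$-covered by $\mathcal Q_j$ exactly when the linear program
$$\min\{\mu:\ w\ge0,\ w(T)=1,\ w(Q)\le\mu\text{ for all }Q\in\mathcal Q_j\text{ with }Q\subseteq T\}$$
has value at least $1/c$. Finally, $\mathcal F_n=\mathcal F$. ∎

**Proof of Proposition 3.** For an independent $I\subseteq B$, let $\mathcal Q_I$ consist of $\emptyset$ and all the sets $Q(C,x)\setminus R_I$. It has at most $N$ members. Define $\mathcal S(B,X)$ by the following procedure.

```
For every independent subset I of B
    List the sets T of size at most k·log2(N) that are 2k-covered by Q_I.
    For each of them, output R_I ∪ T.
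```

By Lemma 6, this takes time $N^{O(k)}$ and outputs at most $N^k\cdot e^{k\log_2N}\cdot N^{2k}\le N^{5k}$ sets.

Let $S$ be critical. Take $I$ from Lemma 4 and put $T=S\setminus R_I$. It suffices to show that $T$ is $2k$-covered by $\mathcal Q_I$. This is clear if $T=\emptyset$. Otherwise, given weights on $T$, extend them by zero on $R_I$ and apply Lemma 5. The resulting set $Q(C,x)\setminus R_I$ lies in $T$ and has weight at least $w(T)/(2k)$. ∎

**Corollary 7.** *If $G(F)$ has independence number at most $k$, then $F$ has at most $N^{5k}$ inclusion-minimal models, and they can be listed in time $N^{O(k)}$.*

**Proof.** Take all clauses for $B$ and all variables for $X$. Every minimal model is critical. Keep the models in $\mathcal S(B,X)$, and then the minimal ones among them. ∎

For instance, suppose that a monotone function is given by a DNF with pairwise contradictory terms. Its negation is a hitting formula. After exchanging all signs, Corollary 7 lists the maximal false points, and hence the prime CNF, in polynomial time. Boros et al. [11] gave such an algorithm for shellable DNFs.

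## 4. The Tree and the Matrices.

We first simplify $F$. Delete the clauses that contain two opposite literals. Then repeatedly delete the clauses containing a literal whose negation does not occur. This preserves the minimum number of falsified clauses and does not increase $\tau$. If nothing remains, the minimum is 0. Otherwise, every remaining variable occurs with both signs.

We use the algorithm of Dallard, Fomin, Golovach, Korhonen and Milanič [12, Theorem 1.1]. Given an $m$-vertex graph and $k$, in time $2^{O(k^2)}m^{O(k)}$ it either reports that $\tau>k$, or finds a tree decomposition with $\alpha(B_t)\le8k$ for all $t$. Put $K=8k$. By contracting tree edges whose two bags are nested, we may assume that there are at most $m$ nodes.

Let $\mathcal T_C$ be the subtree of nodes whose bags contain $C$. Recall the Helly property: pairwise intersecting subtrees of a tree have a common node.

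**Lemma 8.** *For each variable $x$, some bag contains all clauses with the literal $x$, or all clauses with the literal $\neg x$.*

**Proof.** If the subtrees of the clauses containing $x$ pairwise intersect, apply the Helly property. Otherwise two of them, $\mathcal T_C$ and $\mathcal T_{C'}$, are disjoint. Every clause containing $\neg x$ conflicts with both $C$ and $C'$. Its subtree therefore contains the path joining $\mathcal T_C$ to $\mathcal T_{C'}$. Any node of that path will do. ∎

Exchanging $x$ and $\neg x$ changes neither $G(F)$ nor the minimum. We may thus assume that the first case of Lemma 8 holds for every variable. Put
$$X_t=\{x:\text{ every clause }C\text{ with }x\in C^+\text{ belongs to }B_t\}.$$
These sets have two properties.

**(a)** For each $x$, the nodes $t$ with $x\in X_t$ form a nonempty subtree. Indeed, they form the intersection of the $\mathcal T_C$ with $x\in C^+$.

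**(b)** If $x$ occurs in a clause $D$, some node $t$ has $x\in X_t$ and $D\in B_t$. This is clear if $x\in D^+$. If $x\in D^-$, then $\mathcal T_D$ meets every $\mathcal T_C$ with $x\in C^+$, and the Helly property applies.

Let $\mathcal S_t=\mathcal S(B_t,X_t)$ be given by Proposition 3, with $K$ in place of $k$.

**Definition.** *An assignment $A$ is admissible if $A\cap X_t\in\mathcal S_t$ for every node $t$. With $f(A)$ the number of clauses falsified by $A$, we put*
$$P(z)=\sum_{A\text{ admissible}}z^{f(A)}.$$

**Lemma 9.** *Some assignment minimizing $f$ is admissible. Hence $\min f$ is the lowest degree of a monomial of $P$.*

**Proof.** Let $A$ be inclusion-minimal among the assignments minimizing $f$. Fix $t$, put $S=A\cap X_t$, and let $B'$ be the set of clauses of $B_t$ satisfied by $A$.

For a nonempty $U\subseteq S$ we have $f(A\setminus U)>f(A)$. So some clause $C$ is satisfied by $A$ and falsified by $A\setminus U$. It contains a variable of $U$ positively. Since $U\subseteq X_t$, the clause $C$ lies in $B_t$, and hence in $B'$. Thus $S$ is critical for $(B_t,X_t)$, and $S\in\mathcal S_t$. ∎

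We compute $P$ by inclusion–exclusion along the tree, as is done for model counting under bounded incidence treewidth [13].

A *state* at $t$ is a pair $(S,I)$, where $S\in\mathcal S_t$ and $I\subseteq B_t$ is independent, such that
$$C^+\cap S=\emptyset\quad\text{and}\quad C^-\cap X_t\subseteq S\qquad\text{for every }C\in I.$$
Root the tree. For a child $u$ of $t$, let $M_u$ be the $0/1$ matrix with rows indexed by the states $(S,I)$ at $t$ and columns indexed by the states $(S',I')$ at $u$. Its entry is 1 when the two states *agree*, that is, when
$$S\cap X_u=S'\cap X_t\quad\text{and}\quad I\cap B_u=I'\cap B_t.$$
Let $O_t$ be the set of clauses whose highest bag is $B_t$. The sets $O_t$ partition the clauses. From the leaves up, define vectors $\pi_t$ by
$$\pi_t(S,I)=(z-1)^{|I\cap O_t|}\prod_{u\text{ child of }t}(M_u\pi_u)(S,I).\tag{2}$$

The whole algorithm is as follows.

```
1. Simplify F. Find the tree decomposition, or report that τ(F) > k.
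2. Choose the signs of the variables by Lemma 8.
3. Compute the families S_t, the states and the matrices M_u.
4. Compute the vectors π_t by (2), and add up the entries at the root.
5. Return the lowest degree of a monomial of this sum.
```

**Proof of Theorem 1.**

• **Complexity.** Step 1 takes time $2^{O(k^2)}N^{O(k)}$, and step 2 is polynomial. By Proposition 3, each node has at most $N^{6K}$ states, computable in time $N^{O(K)}$.

As a polynomial in $z-1$, each entry of $\pi_t$ has degree at most $m$. Its coefficients count certain pairs formed by a set of variables and a set of clauses, so they have $O(N)$ bits. The same bound on the number of bits holds after expansion in $z$. Steps 3 to 5 thus take time $N^{O(k)}$.

• **Correctness.** Expand (2) from the root. The sum in step 4 becomes the sum of $\prod_t(z-1)^{|I_t\cap O_t|}$ over all choices of one state $(S_t,I_t)$ per node in which adjacent states agree.

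Given such a choice, put $A=\bigcup_tS_t$ and $I=\bigcup_tI_t$. By (a) and the subtree property of clauses, $A\cap X_t=S_t$ and $I\cap B_t=I_t$ for all $t$. So $A$ is admissible. By (b) and the definition of a state, every literal of every clause of $I$ is false under $A$.

Conversely, let $A$ be admissible and let $I$ be a set of clauses falsified by $A$. Then $I$ is independent, so the pairs $(A\cap X_t,I\cap B_t)$ are states, and adjacent ones agree. The two constructions are mutually inverse. The sum in step 4 therefore equals
$$\sum_{A\text{ admissible}}\ \ \sum_{I\text{ falsified by }A}(z-1)^{|I|}=\sum_{A\text{ admissible}}z^{f(A)}=P(z).$$
By Lemma 9, step 5 returns $\min f$. The formula is satisfiable exactly when this value is 0. ∎

## 5. Hard Classes.

Let $\mathcal Y$ be the class of forests in which each component has at most three leaves. The problem DUAL takes two hypergraphs $\mathcal A,\mathcal B$, in each of which no edge contains another. It asks whether $\mathcal B$ is the family of minimal transversals of $\mathcal A$. We use the following results.

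- **Kobayashi, Kurita and Wasa [14].** Under ETH, DUAL is not in **P**.
- **Hajebi and Spirkl [15].** A hereditary class defined by finitely many forbidden induced subgraphs has bounded $\tau$ if and only if it excludes a complete bipartite graph, a member of $\mathcal Y$, and the line graph of a member of $\mathcal Y$.
- **Niu and Wang [16].** For all $s$ and $a$, the graphs of sim-width at most $s$ with no induced $K_{a,a}$ have bounded $\tau$.

The reduction in the next lemma is known; see Galesi and Kullmann [17].

**Lemma 10.** *Under ETH, SAT is not in **P** for formulas with a complete bipartite conflict graph.*

**Proof.** Take an instance of DUAL. The cases with an empty hypergraph or an empty edge are trivial. If an edge of $\mathcal A$ is disjoint from an edge of $\mathcal B$, the answer is no. Otherwise, the answer is yes exactly when every transversal of $\mathcal A$ contains an edge of $\mathcal B$.

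Write a positive clause for each edge of $\mathcal A$ and a negative clause for each edge of $\mathcal B$. The conflict graph is complete bipartite. The models are the transversals of $\mathcal A$ containing no edge of $\mathcal B$. Now apply [14]. ∎

**Lemma 11.** *Fix $h\ge3$. SAT is **NP**-hard for formulas in which every induced subgraph of $G(F)$ with at most $h$ vertices belongs to $\mathcal Y$. The same holds with line graphs of members of $\mathcal Y$ in place of $\mathcal Y$.*

**Proof.** SAT is **NP**-hard when each clause has two or three variables and each variable occurs at most three times [18]. After removing pure literals and exchanging signs, each variable occurs once negatively and once or twice positively.

Replace each occurrence of a literal $\lambda$ by a new variable $u_0$, and add a chain on new variables
$$(\neg u_0\vee u_1),\ \dots,\ (\neg u_{h-1}\vee u_h),\ (\neg u_h\vee\lambda).$$
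This preserves satisfiability. Call the first $h$ clauses of a chain its *link*. An original variable $x$ now occurs only in
$$D=(\neg u\vee\neg x),\qquad E=(\neg v\vee x),\qquad\text{and possibly}\quad E'=(\neg u'\vee x).$$

The conflict graph has maximum degree at most 3. Its vertices of degree 3 are the original clauses of length three and the clauses $D$ for which $E'$ exists. Every cycle contains a whole link, and so does every path between two vertices of degree 3. A connected induced subgraph with at most $h$ vertices is therefore a tree with at most three leaves. This proves the first statement.

For the second, replace each clause $(a\vee b\vee c)$ by
$$(a\vee p),\quad(b\vee\neg p\vee q),\quad(c\vee\neg p\vee\neg q),$$
with $p,q$ new. Some values of $p,q$ satisfy these three clauses exactly when $a\vee b\vee c$ holds.

Whenever $E'$ exists, keep it and replace $D,E$ by
$$(\neg u\vee y),\quad(\neg y\vee\neg x),\quad(\neg v\vee x\vee\neg y),$$
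with $y$ new. Both before and after this change, the clauses concerned, together with $E'$, can be satisfied exactly when $u$ is false or both $v$ and $u'$ are false. So satisfiability is preserved.

Each new triple of clauses is a triangle whose vertices have one outside neighbour each. All other vertices have degree 2. Every other cycle, and every path between two triangles, contains a whole link. A connected induced subgraph with at most $h$ vertices is therefore a path, or a triangle with at most one pendant path at each vertex. These are line graphs of trees with at most three leaves. ∎

**Proof of Theorem 2.** If $\tau$ is bounded on $\mathcal G$, apply Theorem 1. Suppose that it is unbounded.

If $\mathcal G$ has bounded sim-width, then by [16] it contains every complete bipartite graph, and Lemma 10 applies.

Otherwise $\mathcal G$ has finitely many forbidden induced subgraphs, each with at most $h$ vertices for some $h\ge3$. By [15], it contains all complete bipartite graphs, or all members of $\mathcal Y$, or all their line graphs. Lemma 10 handles the first case. A graph belongs to $\mathcal G$ as soon as all its induced subgraphs with at most $h$ vertices do. So in the other two cases, Lemma 11 shows that SAT$(\mathcal G)$ is **NP**-hard. Since ETH implies $\mathbf P\ne\mathbf{NP}$, the proof is complete. ∎

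## 6. Conclusion.

Conflicts may interlace freely, provided that $\tau(F)$ stays bounded. Theorem 1 has two limits.

First, under ETH its running time cannot be improved to $g(k)N^{o(k)}$ for any computable $g$. Consider the standard encoding of Multicoloured Clique, with a positive clause for each of the $k$ colour classes and a negative clause for each non-adjacent pair of vertices of different colours. The $k$ positive clauses cover all conflicts, so $\tau\le k+1$. The claim follows from the ETH lower bound for finding a $k$-clique [19].

Second, the method of [1] also computes the number $\Gamma(F)$ of ways to choose compatible literal occurrences, one per clause. This does not extend even to $\tau=1$ unless $\mathbf P=\mathbf{NP}$. Given any $F$, repeat each literal occurrence $r$ times. For each pair of clauses, add a new variable positively to one and negatively to the other. The result $F_r$ is a hitting formula. The number $\Gamma(F_r)$ is a polynomial in $r$ of degree at most $m$, and its coefficient of $r^m$ is $\Gamma(F)$. Interpolation would thus decide SAT.

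We leave open the classification of hereditary classes that have unbounded sim-width and need infinitely many forbidden induced subgraphs.

&nbsp;

[1] S. Burckel, Non-Interlaced SAT is in P, arXiv preprint (March 2018).

[2] E.C. Freuder, Complexity of k-tree structured constraint satisfaction problems, AAAI (1990).

[3] K. Iwama, CNF satisfiability test by counting and polynomial average time, SIAM J. Comput., 18 (1989).

[4] R. Ganian, S. Szeider, New width parameters for SAT and #SAT, Artificial Intelligence, 295 (2021).

[5] N. Yolov, Minor-matching hypertree width, SODA (2018).

[6] C. Dallard, M. Milanič, K. Štorgel, Treewidth versus clique number. II. Tree-independence number, J. Combin. Theory Ser. B, 164 (2024).

[7] T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math., 17 (1965).

[8] A. Harutyunyan, T.-N. Le, A. Newman, S. Thomassé, Domination and fractional domination in digraphs, Electron. J. Combin., 25 (2018).

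[9] S. Ben-David, P. Hatami, A. Tal, Low-sensitivity functions from unambiguous certificates, ITCS (2017).

[10] M. Grohe, D. Marx, Constraint solving via fractional edge covers, ACM Trans. Algorithms, 11 (2014).

[11] E. Boros, Y. Crama, O. Ekin, P.L. Hammer, T. Ibaraki, A. Kogan, Boolean normal forms, shellability, and reliability computations, SIAM J. Discrete Math., 13 (2000).

[12] C. Dallard, F.V. Fomin, P.A. Golovach, T. Korhonen, M. Milanič, Computing tree decompositions with small independence number, arXiv:2207.09993.

[13] F. Slivovsky, S. Szeider, A faster algorithm for propositional model counting parameterized by incidence treewidth, SAT (2020).

[14] Y. Kobayashi, K. Kurita, K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473 (2026).

[15] S. Hajebi, S. Spirkl, Tree-alpha and excluding finitely many graphs, arXiv:2605.01223 (2026).

[16] M. Niu, X. Wang, Sim-width, induced matching treewidth, and tree-independence number in induced $K_{t,t}$-free graphs, arXiv:2609.18648 (2026).

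[17] N. Galesi, O. Kullmann, Polynomial time SAT decision, hypergraph transversals and the hermitian rank, SAT (2004).

[18] C.A. Tovey, A simplified NP-complete satisfiability problem, Discrete Appl. Math., 8 (1984).

[19] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, J. Comput. System Sci., 72 (2006).
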